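\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\MSE}{MSE}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Th}{\bm{\Theta}}
\newcommand{\F}{\mathrm{F}}

\title{Exact Asymptotic Risk of Fixed-Rank Pure Quaternion Matrix Completion under Cross-Channel Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the recovery of a $d_1\times d_2$ color image, modeled as a pure quaternion matrix of rank at most $r$, from $n$ uniformly sampled pixels with Gaussian noise of known covariance $\Sigma\succ0$. The rank, the aspect ratio, the entry bound and $\Sigma$ are fixed. With $d=d_1+d_2\to\infty$, we assume $d\log^6d\ll n\lesssim d^2$ and coherence $o(n/d)$. For square images we prove that the minimax mean square error is $(1+o(1))(\sigma_1^2+\sigma_2^2)rd/n$, where $\sigma_1^2,\sigma_2^2$ are the two largest eigenvalues of $\Sigma$. A similar formula holds for every aspect ratio. This follows from an error formula for individual images. One polynomial-time estimator attains the formula uniformly, with no assumption on singular values. No estimator improves on it for randomly oriented images of any fixed strength relative to the noise. Shrinkage of quaternion singular values attains neither optimum.
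\end{abstract}

\section{Introduction}

A color image can be stored as a pure quaternion matrix, with one imaginary part for each channel. Low-rank quaternion models are widely used for inpainting, on the grounds that they exploit the coupling among channels. Jia, Ng and Song \cite{JNS} proved exact recovery under incoherence. Song, Ding and Ng \cite{SDN} drew attention to the constraint that the real part vanishes.

Chen and Ng \cite{CN} studied pure quaternion completion when every observed pixel carries Gaussian noise with a general covariance $\Sigma$. They combined the nuclear norm with a quadratic loss weighted by a $3\times3$ matrix $W$. For rank $r$ and $d=d_1+d_2$, the noise term in their bound on the mean square error (MSE) has order
\[
\frac{\Tr(W\Sigma W)}{\lambda_{\min}(W)^2}\cdot\frac{rd\log d}{n}.
\]
Their experiments show a gain from a tuned weight. The bound cannot explain this gain, since its first factor is never smaller than $\Tr\Sigma$. Two questions therefore remain. How much can be gained by adapting to the noise covariance? How much does the pure quaternion model gain over separate treatment of the channels?

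We answer both with exact constants. We assume fixed $r$, $\Sigma$, aspect ratio and entry bound, a sample size $d\log^6d\ll n\lesssim d^2$, and coherence $o(n/d)$. Let $\sigma_1^2\ge\sigma_2^2\ge\sigma_3^2>0$ be the eigenvalues of $\Sigma$. Our contributions are the following.
\begin{itemize}
\item We determine the minimax MSE (Theorem \ref{thm3}). For $d_1\ge d_2$ it equals
\[
(1+o(1))\,\frac rn\Big[(d_1+d_2)\sigma_1^2+d_1\sigma_2^2+\max\{d_2\sigma_2^2,\ d_1\sigma_3^2\}\Big].
\]
For square images, the least noisy color direction does not enter at all.
\item We give an error formula for each image and a polynomial-time estimator that attains it (Theorem \ref{thm1}). Strong, critical and undetectable components may be present together. The formula cannot be improved for randomly oriented images of fixed strength relative to the noise, even if everything but the orientation is known (Theorem \ref{thm2}).
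\item We quantify the loss of two standard approaches. For square images and white noise, quaternion singular value shrinkage exceeds the minimax risk by a factor of at least $3/2$. Channel-by-channel estimation exceeds it by a factor of at least $3$.
\end{itemize}

For real matrices, minimax rates without logarithmic factors are known up to constants \cite{LW}. Exact constants are known for strong, well-conditioned signals \cite{CFMY}; see \cite{MX} for related results on Tucker tensors. For one fully observed channel with fixed spikes, the optimal shrinkage rule is given in \cite{GD}. For several fully observed channels, the closest work concerns the matrix tensor product model \cite{Re,RR}. There the coupling matrices are fixed and known, and message passing starts from side information. Our equation \eqref{fp} is the Gaussian-prior state evolution of that model. Spectral methods that reach the threshold in certain multi-view spiked models appear in \cite{YSL,DHL}. These results do not give a minimax constant in our problem, which requires uniform control of unknown couplings with unbounded condition number, together with missing data.

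The minimax formula comes from two facts. A pure quaternion matrix of rank $r$ has at most $4r$ real column and row directions in total, and each channel has leverage at most $r$ on each side (Lemma \ref{lem1}). Moreover, the resulting weighted count bounds the risk at every signal strength (Lemma \ref{lem2}). Our estimator uses an operator of Bethe Hessian type, an idea from \cite{SKZ} that is related to \cite{YSL,DHL}. We control its spectrum through \cite{BvH,Le}. The lower bound follows the area argument of \cite{DM}, applied along the sample size.

Section 2 contains notation and the deterministic tools. Section 3 states the main results, Section 4 gives examples, and Section 5 concludes. The proofs are in Appendices A and B.

\section{Preliminaries and Notations}

Bold letters denote quaternion objects and plain letters denote real ones. We refer to \cite{Zh} for quaternion rank and the quaternion singular value decomposition (QSVD). The symbols $\|\cdot\|$, $\|\cdot\|_\F$ and $\|\cdot\|_\infty$ denote the operator norm, the Frobenius norm and the largest modulus of an entry. For real matrices we write
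\[
\breve X=\begin{bmatrix}0&X\\X^T&0\end{bmatrix},\qquad X\oplus X'=\begin{bmatrix}X&0\\0&X'\end{bmatrix},
\]
and \emph{block diagonal} always refers to these two blocks. A matrix is bounded, or $o(1)$, if its operator norm is. Constants $C$ may depend on the parameters that are held fixed.

Identify pure quaternions with $\mathbb R^3$. Let $\bm\nu_1,\bm\nu_2,\bm\nu_3$ be a positively oriented orthonormal eigenbasis of $\Sigma$, with eigenvalues $\sigma_1^2\ge\sigma_2^2\ge\sigma_3^2>0$. These units multiply in the same way as $\bm{\mathrm i},\bm{\mathrm j},\bm{\mathrm k}$. The \emph{channels} of a pure matrix $\Th=\sum_c\Theta_c\bm\nu_c$ are the real matrices $\Theta_c$.

\begin{lemma}\label{lem1}
Let $\bm B=\sum_cB_c\bm\nu_c$ be an $a\times b$ pure matrix of rank at most $r$. Assume that $G=\sum_cB_cB_c^T$ and $G'=\sum_cB_c^TB_c$ are invertible. Then $a+b\le4r$, and for each $c$,
\[
\Tr(G^{-1}B_cB_c^T)\le r,\qquad \Tr(G'^{-1}B_c^TB_c)\le r.
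\]
\end{lemma}

Put $\beta_s=d_s/d$ for $s=1,2$. Given a triple $T=(T_1,T_2,T_3)$ of real $a\times b$ matrices, let
\[
S_c=\breve T_c,\qquad \Phi(G)=\sum_cS_cGS_c,\qquad \beta=\beta_1I_a\oplus\beta_2I_b.
\]
We call $T$ a \emph{core} if $\Phi(I)$ is invertible and $\sum_c\sigma_cT_c\bm\nu_c$ has rank at most $r$. Consider the equation
\begin{equation}\label{fp}
\beta\,Q(I-Q)^{-1}=\Phi(Q)
\end{equation}
for block diagonal $0\preceq Q\prec I$. The map $Q\mapsto I-(I+\beta^{-1}\Phi(Q))^{-1}$ is monotone. Its iterates from $I$ therefore decrease to the largest solution of \eqref{fp}. With this solution $Q$ and $E=I-Q$, define
\begin{equation}\label{L}
L_c(T)=\tfrac12\Tr(S_c^2-QS_cQS_c)=\Tr(ES_c^2)-\tfrac12\Tr(ES_cES_c),\qquad R(T)=\sum_c\sigma_c^2L_c(T).
\end{equation}
Finally, let
\begin{equation}\label{K}
K=\text{the sum of the four largest of the six numbers }\beta_s\sigma_c^2 .
\end{equation}

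\begin{lemma}\label{lem2}
(i) The supremum of $R(T)$ over all cores equals $rK$.

(ii) Fix a core $T$. Let $Q_t=I-E_t$ be the largest solution of \eqref{fp} for $\sqrt t\,T$, and let $\ell_c(t)=L_c(\sqrt t\,T)/t$. Then $\ell_c$ is nonincreasing and right-continuous, and
\[
\int_0^t\sum_c\ell_c(u)\,du=-\Tr(\beta\log E_t)+\gamma(t),\qquad\text{where }\gamma(t)\to0\text{ as }t\to\infty.
\]
\end{lemma}

\section{Main results}

As in \cite{CN}, we observe
\begin{equation}\label{model}
\bm y_k=\Th_{i_kj_k}+\bm\epsilon_k,\qquad k=1,\dots,n.
\end{equation}
The positions are uniform, $\bm\epsilon_k\sim\mathcal N(0,\Sigma)$, and all these variables are independent. Let $\mathcal C$ be the set of pure $d_1\times d_2$ matrices of rank at most $r$ such that $\|\Th\|_\infty\le\alpha$ and every row of the two singular vector matrices in the compact QSVD has squared norm at most $\mu/d$. Put $m=n/d$. We assume throughout that $d\to\infty$ and
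\begin{equation}\label{regime}
r,\ \alpha,\ \Sigma,\ d_1/d_2\ \text{are fixed},\qquad \log^6d\ll m\lesssim d,\qquad \log d\ll\mu\ll m .
\end{equation}
These parameters are known to the estimator. We write $\MSE(\widehat\Th)=\|\widehat\Th-\Th\|_\F^2/(d_1d_2)$.

Let $U$ and $V$ be orthonormal bases of the joint column space and the joint row space of the three channels. The \emph{core of $\Th$} is the triple $T(\Th)$ defined by
\begin{equation}\label{core}
A_c:=\frac1{\sigma_c}\sqrt{\frac m{d_1d_2}}\;\Theta_c=UT_cV^T .
\end{equation}
It measures the image in units of the noise. The values $L_c(T(\Th))$ do not depend on the bases, and we set them to zero for $\Th=0$.

\subsection{Exact Risk}

Take a batch of observations whose size is Poisson with mean $m'd$, and a pure guess $\bm M$. Define the debiased matrix
\begin{equation}\label{deb}
\bm Y=\bm M+\frac{d_1d_2}{m'd}\sum_{k\in\text{batch}}(\bm y_k-\bm M_{i_kj_k})\,e_{i_k}e_{j_k}^T .
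\end{equation}
Let $Y_c$ be its $c$-th channel multiplied by $\sigma_c^{-1}\sqrt{m'/(d_1d_2)}$. Then $Y_c=\sqrt{m'/m}\,A_c+Z_c$ with $\E Z_c=0$.

Let $\eta=\max\{1/\log d,\ ((\mu+\log^6d)/m)^{1/2}\}$ and $\theta=1-4\eta$. Split the sample into three batches of independent Poisson sizes, with means $\eta n$, $\eta n$ and $\theta n$, and a validation set of size $\lfloor\eta n\rfloor$. If the sample is exhausted, which has probability at most $e^{-\eta^2n/C}$, return zero. The \emph{grid} is $d^{-2}\mathbb Z\cap[-d,d]$.

\medskip\noindent\textbf{Step 1 (pilot).} Form $\bm Y^{(1)}$ and $\bm Y^{(2)}$ from the first two batches with $\bm M=0$. Truncate each channel of $\bm Y^{(1)}$ to rank $2r$, and let $P$ project onto the joint row space of the results. Let $\Pi$ project onto the coordinates $j$ with $P_{jj}\le\eta m/d$. Put $\bm M^{\rm row}=\bm Y^{(2)}\Pi P$, and define $\bm M^{\rm col}$ by exchanging rows and columns. Among pure matrices with $\|\bm M\|_\infty\le\alpha$, minimize to additive accuracy $1$ the convex function
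\[
\max_i\|e_i^T(\bm M-\bm M^{\rm row})\|+\max_j\|(\bm M-\bm M^{\rm col})e_j\| .
\]

\noindent\textbf{Step 2 (spectral step).} Form $Y_1,Y_2,Y_3$ from the third batch with this $\bm M$. For all $a,b\ge1$ with $a+b\le4r$, and every triple $B$ of $a\times b$ grid matrices, consider the symmetric operator
\[
\mathcal Y_B(W)=\sum_c\breve Y_c\,W\breve B_c\qquad\text{on }\ \mathbb R^{d_1\times a}\oplus\mathbb R^{d_2\times b}.
\]
Take eigenvectors for its $16r^2$ largest eigenvalues. Let $\widehat U_B$ be an orthonormal basis for the columns of their first blocks, and $\widehat V_B$ one for the columns of their second blocks.

\medskip\noindent\textbf{Step 3 (selection).} The candidates for channel $c$ are the rank-$2r$ truncation of $Y_c$ and all matrices $\widehat U_BX\widehat V_B^T$ with $X$ a grid matrix. Multiply them by $\sigma_c\sqrt{d_1d_2/(\theta m)}$ and clip their entries to $[-\alpha,\alpha]$. Let $\widehat\Theta_c$ be the candidate with the least squared error on the validation set.

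\medskip
All these subspaces have bounded dimension, so the running time is $d^{O_r(1)}$.

\begin{rem}\rm
Step 2 computes leading singular vectors of $\sum_cY_c\otimes B_c$. Concatenation of the channels has this form with $B_c=\sigma_ce_c^T$. So does the QSVD, with $B_c$ the real $4\times4$ representation of $\sigma_c\bm\nu_c$. The scalar channel weights of \cite{CN,Xu} are thus replaced by matrices that depend on the image. The proof uses $\breve B_c=D^{-1/2}S_cD^{-1/2}$ with $D=\beta+\Phi(I)$, built from the detectable part of the core.
\end{rem}

The analysis needs three lemmas. Write $H_c=\breve Z_c$ and $J=\beta_2I_{d_1}\oplus\beta_1I_{d_2}$. Call a guess $\bm M$ \emph{accurate} if $\|\bm M\|_\infty\le\alpha$ and the largest squared norm of a row or column of $\Th-\bm M$ is $o(d)$.

\begin{lemma}\label{lem3}
Let $\Th$ and $\bm M$ be deterministic, with entries bounded by $\alpha$, and let $\log^6d\ll m'\lesssim d$.

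(i) We have $\log\E e^{xZ_{c,ij}}\le Cx^2/d$ for $|x|\le\sqrt{m'}/C$. Also $\|Z_c\|\le C$ with probability $1-O(d^{-3})$.

(ii) Let $\bm M$ be accurate. Let $F$ be a deterministic block diagonal matrix with a bounded number of orthonormal columns. For words $w$ in the letters $1,2,3$, define $F_w$ by $F_\emptyset=F$ and
\begin{equation}\label{rec}
H_cF_w=\begin{cases}F_{cw}+JF_{w'}&\text{if }w=cw',\\F_{cw}&\text{otherwise.}\end{cases}
\end{equation}
Then, for fixed words, $F_w^TF_{w'}=o_P(1)$ if $w\ne w'$, and $F_{cw}^TF_{cw}=F_w^TJF_w+o_P(1)$.

(iii) Let $\bm M$ be accurate. Let $S_c=\breve T_c$ and block diagonal $D,\Lambda\succ0$ be deterministic matrices of fixed size, with $S_cD^{-1/2}$, $D^{-1}$ and $\Lambda$ bounded. On block diagonal $W$, the largest eigenvalue of $W\mapsto\sum_cH_cWD^{-1/2}S_cD^{-1/2}$ is at most
\[
\lambda_{\max}\big(D^{-1/2}(\beta\Lambda^{-1}+\Phi(\Lambda))D^{-1/2}\big)+o_P(1).
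\]
\end{lemma}

\begin{lemma}\label{lem4}
Uniformly over $\Th\in\mathcal C$, the output of Step 1 is accurate with probability $1-O(d^{-3})$.
\end{lemma}

\begin{lemma}\label{lem5}
Fix $\delta>0$. Uniformly over $\Th\in\mathcal C$, with probability tending to one, some $B$ in Step 2 has the following two properties. For each $c$ there is a grid matrix $X_c$ with
\begin{equation}\label{goodB}
\|\widehat U_BX_c\widehat V_B^T-\sqrt\theta A_c\|_\F^2\le L_c(T(\Th))+\delta .
\end{equation}
Moreover, if $P_B$ projects onto the range of $\widehat U_B\oplus\widehat V_B$ and $E$ belongs to $T(\Th)$, then
\begin{equation}\label{overlap}
(U\oplus V)^T(I-P_B)(U\oplus V)\preceq E+\delta I .
\end{equation}
\end{lemma}

\begin{theorem}\label{thm1}
Under \eqref{model} and \eqref{regime}, the estimator of Steps 1--3 satisfies, uniformly over $\Th\in\mathcal C$,
\[
\frac m{d_1d_2}\,\E\|\widehat\Theta_c-\Theta_c\|_\F^2\le\sigma_c^2L_c(T(\Th))+o(1),\qquad c=1,2,3.
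\]
In particular, $\E\MSE(\widehat\Th)\le(R(T(\Th))+o(1))\,d/n$.
\end{theorem}

\begin{theorem}\label{thm2}
Assume \eqref{model} and \eqref{regime}, and fix a core $T$. Define $\Th$ by \eqref{core}, with $U$ and $V$ independent and uniformly distributed orthonormal frames. Then $\Th\in\mathcal C$ with probability $1-O(d^{-3})$, and
\[
\inf_{\widehat\Th}\ \E\MSE(\widehat\Th)=(R(T)+o(1))\,\frac dn .
\]
The infimum is over all estimators, including those that know $T$.
\end{theorem}

\subsection{Minimax Risk and Noise Correction}

\begin{theorem}\label{thm3}
Under \eqref{model} and \eqref{regime}, with $K$ as in \eqref{K},
\[
\inf_{\widehat\Th}\ \sup_{\Th\in\mathcal C}\ \E\MSE(\widehat\Th)=(1+o(1))\,K\,\frac{rd}n ,
\]
and the estimator of Steps 1--3 attains this value. If $d_1=d_2$, then $K=\sigma_1^2+\sigma_2^2$.
\end{theorem}

\begin{rem}\rm
The bound of \cite{CN} needs no coherence condition, but it contains $\alpha^2$. The condition $\mu\ll m$ cannot be replaced by $\mu\lesssim m$ if the constant is to be free of $\alpha$. For $n\le d_1d_2$, take $\lfloor d_1d_2/n\rfloor$ identical rows with random entries $\pm\alpha\bm\nu_1$, and let the other rows vanish; compare \cite{Ch}. This matrix has rank one and coherence of order $m$. A constant fraction of its signs is never observed, so the Bayes MSE is at least of order $\alpha^2d/n$.
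\end{rem}

\begin{rem}\rm
Suppose that the RGB values are required to be nonnegative. The constant $rK$ is then replaced by a value between $(r-1)K$ and $rK$. For the lower bound, add the constant $\alpha(\bm{\mathrm i}+\bm{\mathrm j}+\bm{\mathrm k})/4$ to every entry of the rank-$(r-1)$ matrices of Theorem \ref{thm2}. With high probability their entries tend to zero, and the coherence of the sum is $O(\log d)$.
\end{rem}

Since $K<\Tr\Sigma$, the next result shows that shrinking quaternion singular values is never minimax. The shrinkage rule may depend on the data in any way, and the guess may even be $\bm M=\Th$.

\begin{prop}\label{prop1}
Assume \eqref{regime}. Let $\Th=sUV^T\bm\nu\in\mathcal C$, where $U$ and $V$ have $r$ real orthonormal columns, $\bm\nu$ is a unit pure quaternion, and $s\gg d/\sqrt m$. Let $\bm Y=\sum_is_i\bm u_i\bm v_i^*$ be the QSVD of \eqref{deb}, with $m'=m$ and an accurate guess independent of the batch. If $\widehat\Th$ is the pure part of $\sum_if_i\bm u_i\bm v_i^*$ with $0\le f_i\le s_i$, then
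\[
\MSE(\widehat\Th)\ge(\Tr\Sigma-o_P(1))\,rd/n .
\]
\end{prop}

\section{Examples}

We evaluate the formulas for square images.

\subsection{One Color}
Let $\Th=suv^T\bm\nu$, where $u,v$ are real unit vectors and $\bm\nu$ is a unit color. Put $\lambda=2ms^2\bm\nu^T\Sigma^{-1}\bm\nu/(d_1d_2)$. Equation \eqref{fp} gives $Q=(1-1/\lambda)_+I$. For $\lambda\le1$ the optimal risk is that of the zero estimate. For $\lambda>1$,
\[
R=\frac{1-1/(2\lambda)}{\bm\nu^T\Sigma^{-1}\bm\nu}.
\]
For a strong gray image and diagonal $\Sigma$, this tends to the harmonic mean of the three variances.

Take $\Sigma=\mathrm{diag}(90,10,15)$, one of the covariances used in \cite{CN}. In units of $d/n$, the optimal risk for a strong gray rank-one image is $16.875$, and the minimax risk is $105$. Quaternion shrinkage has risk at least $115$ on the same gray image.

\subsection{White Noise}
For $\Sigma=\sigma^2I$, the minimax risk is $2\sigma^2rd/n$. Proposition \ref{prop1} gives at least $3\sigma^2rd/n$ for quaternion shrinkage.

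Now take the direct sum of $r$ copies of the rank-one matrix $\left[\begin{smallmatrix}\bm\nu_1&\bm\nu_2\\\bm\nu_2&-\bm\nu_1\end{smallmatrix}\right]$, with $\bm\nu_3$ off the RGB axes. Each RGB channel then has rank $2r$. Apply Theorem \ref{thm2} to one channel at a time, with rank bound $2r$, and let the strength grow as in \eqref{strong} below. Every channel-by-channel method has worst-case risk at least $(6-o(1))\sigma^2rd/n$.

\section{Concluding Remarks}

In the regime \eqref{regime}, we have found the exact minimax risk of pure quaternion completion and an attainable error formula for each image. For square images the worst case depends on two eigenvalues of $\Sigma$, while a particular image can benefit fully from its cleanest channel.

The results have three main limitations. The rank is exact and fixed, so the approximately low-rank classes of \cite{CN} are not covered. The lower bound for individual cores concerns fixed cores, although Theorems \ref{thm1} and \ref{thm3} allow arbitrary ones. Finally, the grid search is polynomial but not practical. A direct estimate of the weights $B_c$ would be the natural next step.

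\appendix
\section{Proofs of Technical Tools}

\textbf{Proof of Lemma \ref{lem1}.} Factor $\bm B=\bm X\bm X'$ with inner dimension $r$, and expand both factors in the basis $1,\bm\nu_1,\bm\nu_2,\bm\nu_3$. Purity says that
\[
[X_0\ \ X_1\ \ X_2\ \ X_3]\,[X_0'^T\ \ {-X_1'^T}\ \ {-X_2'^T}\ \ {-X_3'^T}]^T=0 .
\]
The column space of the first factor contains the columns of every $B_c$, so this factor has rank $a$. Likewise the second has rank $b$. The inner dimension is $4r$, and hence $a+b\le4r$.

Replace $\bm B$ by $G^{-1/2}\bm B$. Its rows are then orthonormal for the real inner product. They lie in a left quaternion subspace with an orthonormal basis $\bm v_1,\dots,\bm v_k$, where $k\le r$. The vectors $\bm g\bm v_l$ with $\bm g\in\{1,\bm\nu_1,\bm\nu_2,\bm\nu_3\}$ form a real orthonormal basis of this subspace. Writing $[\cdot]_c$ for the $\bm\nu_c$ component, we obtain
\[
\|B_c\|_\F^2\le\sum_{l,\bm g}\|[\bm g\bm v_l]_c\|^2=\sum_l\|\bm v_l\|^2\le r .
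\]
This is the first trace bound. The second follows by applying it to $\bm B^*$. \hfill$\square$

\medskip\noindent
\textbf{Proof of Lemma \ref{lem2}.} Let $q(x)=x/(1+x)$, which is operator monotone and concave on $[0,\infty)$. For $t,\varepsilon\ge0$, let $Q_{t,\varepsilon}$ be the largest fixed point of
\begin{equation}\label{pert}
Q\mapsto q\big(\varepsilon I+t\beta^{-1}\Phi(Q)\big).
\end{equation}
It dominates every $0\preceq Q\preceq I$ that lies below its own image. Thus it is nondecreasing in $t$ and $\varepsilon$. It is right-continuous in each, because a decreasing limit of fixed points is a fixed point. This gives the stated monotonicity and continuity of $\ell_c$.

For large $t$, the matrix $I/2$ lies below its image. Hence $E_t=O(1/t)$, and then $tE_t\to\beta\Phi(I)^{-1}$. With $\Psi(G)=\sum_c\sigma_c^2S_cGS_c$, formula \eqref{L} gives
\begin{equation}\label{strong}
\lim_{t\to\infty}R(\sqrt t\,T)=\Tr\big(\beta\Phi(I)^{-1}\Psi(I)\big).
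\end{equation}

\noindent\textbf{I. Upper bound in (i).} For $x,y\in(0,1]$,
\[
\frac{y(1-x)}x+\frac{x(1-y)}y-(1-xy)=\frac{(x-y)^2}{xy}+(1-x)(1-y)\ge0 .
\]
Let $\varepsilon>0$ and $Q=Q_{1,\varepsilon}=Q^{(1)}\oplus Q^{(2)}\succ0$, with eigenvalues $q_i$. In an eigenbasis of $Q$,
\begin{equation}\label{key}
\frac12\sum_{c,i,j}\sigma_c^2S_{c,ij}^2(1-q_iq_j)\le\Tr\big((I-Q)Q^{-1}\Psi(Q)\big)\le\Tr\big(\beta\Phi(Q)^{-1}\Psi(Q)\big).
\end{equation}
The last step uses $Q(I-Q)^{-1}\succeq\beta^{-1}\Phi(Q)$.

Apply Lemma \ref{lem1} to $B_c=\sigma_cT_c(Q^{(2)})^{1/2}$, and put $X_c=G^{-1/2}B_cB_c^TG^{-1/2}$. Then $\sum_cX_c=I_a$ and $\Tr X_c\le r$. The first block contributes $\beta_1\Tr(\sum_c\sigma_c^{-2}X_c)^{-1}$ to the right side of \eqref{key}. Taking a Schur complement in
\[
\sum_c\begin{bmatrix}\sigma_c^2X_c&X_c\\X_c&\sigma_c^{-2}X_c\end{bmatrix}\succeq0
\]
bounds this contribution by $\beta_1\sum_c\sigma_c^2\Tr X_c$. The second block is treated in the same way. So \eqref{key} is at most $\sum_{s,c}\beta_s\sigma_c^2x_{sc}$, where $0\le x_{sc}\le r$ and $\sum x_{sc}=a+b\le4r$. This is at most $rK$. Letting $\varepsilon\downarrow0$ gives $R(T)\le rK$.

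\medskip\noindent\textbf{II. Lower bound in (i).} Let $\sum_c\sigma_cT_c\bm\nu_c$ be one of the rank-one matrices
\[
\begin{bmatrix}1\\\delta\bm\nu_3\end{bmatrix}\begin{bmatrix}\bm\nu_1&\delta\bm\nu_2\end{bmatrix}=\begin{bmatrix}\bm\nu_1&\delta\bm\nu_2\\\delta\bm\nu_2&-\delta^2\bm\nu_1\end{bmatrix},\qquad
\begin{bmatrix}\bm\nu_1\\\delta\bm\nu_2\\\delta\bm\nu_3\end{bmatrix},\qquad
\begin{bmatrix}\bm\nu_1&\delta\bm\nu_2&\delta\bm\nu_3\end{bmatrix}.
\]
In each case $\Phi(I)$ and $\Psi(I)$ are diagonal. As $\delta\downarrow0$, the value \eqref{strong} tends to $\sigma_1^2+\sigma_2^2$, to $\beta_1\Tr\Sigma+\beta_2\sigma_1^2$, and to $\beta_2\Tr\Sigma+\beta_1\sigma_1^2$, respectively. The largest of these is $K$. Direct sums of $r$ copies finish the proof of (i).

\medskip\noindent\textbf{III. Proof of (ii).} For $\varepsilon>0$, the fixed point of \eqref{pert} is unique. Indeed, let $Q$ be a fixed point, and let $\omega\le1$ be maximal with $Q\succeq\omega Q_{t,\varepsilon}$. Monotonicity and concavity give $Q\succeq\omega Q_{t,\varepsilon}+(1-\omega)q(\varepsilon)I$, which forces $\omega=1$. So $t\mapsto Q_{t,\varepsilon}$ is continuous and monotone.

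At $Q=Q_{t,\varepsilon}$, the $Q$-gradient of
\[
\varphi(t,Q)=\tfrac t2\Tr\big(\Phi(I)-Q\Phi(Q)\big)-\Tr\beta\big((1+\varepsilon)Q+\log(I-Q)\big)
\]
vanishes. By the chain rule for continuous paths of bounded variation, the increment of $\varphi$ along the path is the integral of $\partial_t\varphi$. Letting $\varepsilon\downarrow0$ gives
\[
\int_0^t\sum_c\ell_c=\tfrac t2\Tr\big(\Phi(I)-Q_t\Phi(Q_t)\big)-\Tr(\beta Q_t)-\Tr(\beta\log E_t).
\]
The fixed point equation gives $\Tr(\beta Q_t)=t\Tr(E_t\Phi(Q_t))$. So the first two terms add up to $\gamma(t)=\frac t2\Tr(E_t\Phi(E_t))=O(1/t)$. \hfill$\square$

\section{Proofs of Main Results}

\subsection{Exact Risk}

We use the sharp matrix concentration theorem of \cite[Section 2.3.2]{BvH}, combined with Lehner's formula (\cite{Le}; see \cite[(1.6)]{BCSH}). Let $X$ be a sum of independent centered symmetric $N\times N$ matrices, each of norm at most $\rho$. Put $s^2=\|\E X^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $X$. For each $G\succ0$ and $x>0$, with probability at least $1-2Ne^{-x}$,
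\begin{equation}\label{bvh}
\lambda_{\max}(X)\le\lambda_{\max}(G^{-1}+\E XGX)+C\big(\sqrt{vs}\,\log^{3/4}N+v\sqrt x+\rho^{1/3}(sx)^{2/3}+\rho x\big).
\end{equation}

\medskip\noindent
\textbf{Proof of Lemma \ref{lem3}.} \textbf{I. Entries.} Let $p=m'd/(d_1d_2)$, so that $pd\asymp m'$, and let $\bm\Delta=\Th-\bm M$. The vectors $(Z_{c,ij})_c$ are independent over $(i,j)$. Each is a centered compound Poisson sum with rate $p$ and summands $(pd)^{-1/2}(\Delta_{c,ij}/\sigma_c+g_c)_c$, where $g$ is standard Gaussian. This gives the exponential bound in (i), and
\begin{equation}\label{cov}
\E Z_{c,ij}Z_{c',ij}=\frac1d\Big(\delta_{cc'}+\frac{\Delta_{c,ij}\Delta_{c',ij}}{\sigma_c\sigma_{c'}}\Big).
\end{equation}
The cumulant of order $k\ge3$ is $O(d^{-1}m'^{\,1-k/2})$. Hence $\E|Z_{c,ij}|^k=o(1/d)$ for even $k\ge4$, and for odd $k\ge3$ by Cauchy--Schwarz. If $\bm M$ is accurate, then \eqref{cov} gives $\E H_cH_{c'}=\delta_{cc'}J+o(1)$.

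\medskip\noindent\textbf{II. Spectral bounds.} Truncate the entries at $C\log d/\sqrt{m'}$ and recenter them. For large $C$, no entry is truncated outside an event of probability $O(d^{-3})$, and the means and covariances change by $O(d^{-10})$.

For $H_c$ and for the operator in (iii), we have $s=O(1)$ and $\rho=O(\log d/\sqrt{m'})$. Also $v=O(d^{-1/2})$, since different pixels affect disjoint bounded sets of entries. With $x=5\log d$, the error term in \eqref{bvh} is $o(1)$, because $m'\gg\log^6d$. Taking $G=I$ proves (i).

For (iii), let $G$ be right multiplication by $D^{1/2}\beta^{-1}\Lambda D^{1/2}$. Then
\[
(\E XGX)(W)=\sum_{c,c'}\E[H_{c'}H_c]\,WD^{-1/2}S_c\beta^{-1}\Lambda S_{c'}D^{-1/2}.
\]
For block diagonal $W$ we have $JWS_c=WS_c\beta$. So, up to $o(1)$, this operator is right multiplication by $D^{-1/2}\Phi(\Lambda)D^{-1/2}$. This proves (iii).

\medskip\noindent\textbf{III. Words.} Let $f$ and $g$ be columns of $F$. Expand $f^TH_{c_1}\cdots H_{c_k}g$ over walks in the complete bipartite graph, and group the walks by their pattern of equal vertices. A pattern with $v$ vertices has $e\ge v-1$ distinct edges. Its expected product is zero if some edge occurs once. Otherwise it is $O(d^{-e})$, and it is $o(d^{-e})$ if some edge occurs at least three times.

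The sum of $|f_{i_0}g_{i_k}|$ over the labelings of a pattern is at most $d^{v-1}$. So only closed walks on trees, with each edge used twice, survive in the mean. These correspond to noncrossing pairings of the $k$ steps. Sum over the leaves successively. By \eqref{cov} and accuracy, an edge with letters $c,c'$ leading away from a vertex $i$ contributes $\delta_{cc'}J_{ii}+o(1)$, uniformly in $i$. The root contributes $f^Tg$.

For the variance, only pairs of walks with a common edge matter. Their union is connected, with $v$ vertices and $e\ge v-1$ edges, and their covariance is $O(d^{-e})$. If the four endpoints do not all coincide, the sum of the absolute endpoint weights is $O(d^{v-3/2})$. If they coincide, it is at most $d^{v-1}$. In that case either $e\ge v$, or the union is a tree and the common edge is used at least four times. So the variance tends to zero.

Now form a Hilbert space with an orthogonal basis $f_w$, indexed by the columns $f$ of $F$ and the words $w$. The side of $f_w$ alternates with the length of $w$, and $J$ acts by the scalar belonging to that side. Set $\|f_\emptyset\|=1$ and $\|f_{cw}\|^2=\langle f_w,Jf_w\rangle$. The operators defined on this space by \eqref{rec} are symmetric. Their mixed moments between $f_\emptyset$ and $g_\emptyset$ are exactly the sums over noncrossing pairings found above. Each entry of $F_w^TF_{w'}$ is a fixed linear combination of mixed moments, so (ii) follows. \hfill$\square$

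\medskip\noindent
\textbf{Proof of Lemma \ref{lem4}.} Let $m'=\eta m$. By Lemma \ref{lem1}, each channel has rank at most $2r$. Its rank-$2r$ truncation therefore has normalized Frobenius error at most $4\sqrt r\|Z_c\|$. By Lemma \ref{lem3}(i), $\|\Th(I-P)\|_\F^2\le Cd^2/m'$ with probability $1-O(d^{-3})$. Write
\[
\bm M^{\rm row}-\Th=-\Th(I-P)-\Th(I-\Pi)P+(\bm Y^{(2)}-\Th)\Pi P .
\]
Let $\bm U$ be the left factor of the compact QSVD. Since $\Th=\bm U\bm U^*\Th$, each row of the first term has squared norm at most $(\mu/d)\,Cd^2/m'$. Since $\Tr P\le6r$, the projection $\Pi$ removes at most $6rd/m'$ coordinates. So each row of the second term has squared norm at most $6r\alpha^2d/m'$.

For a unit vector $v$ in the range of $P$, we have $\|\Pi v\|_\infty\le\sqrt{m'/d}$. The second batch is independent of $P$. The exponential bound therefore gives $\E\exp(\pm\sqrt d\,e_i^TZ_c\Pi v/C)\le C$. Take a union bound over the rows, the channels and a basis of the range of $P$. With probability $1-O(d^{-3})$, each row of the third term has squared norm at most $Cd\log^2d/m'$.

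All three bounds are $o(d)$. The same holds for the columns of $\bm M^{\rm col}-\Th$. Since $\Th$ is feasible in Step 1, the triangle inequality finishes the proof. \hfill$\square$

\medskip\noindent
\textbf{Proof of Lemma \ref{lem5}.} By Lemma \ref{lem4}, we may condition on an accurate $\bm M$. It suffices to show that every sequence of pairs $(\Th,\bm M)$ has a subsequence along which the claims hold.

\medskip\noindent\textbf{I. The detectable part.} Let $S_c^\circ$ and $Q^\circ=I-E^\circ$ belong to $T(\Th)$, and let $F^\circ=U\oplus V$. Choose the bases so that $Q^\circ=\mathrm{diag}(q_i)$. Pass to a subsequence on which the dimensions of the core are constant and every $q_i$ converges. Label an index $+$ if its limit is positive and $0$ otherwise. Lemma \ref{lem2}(i) gives
\begin{equation}\label{bdd}
\sum_{c,i,j}(S^\circ_{c,ij})^2(1-q_iq_j)\le 2rK/\sigma_3^2 .
\end{equation}
So the $00$ blocks of the $S_c^\circ$ are bounded. For an index $i$ labeled $0$, the diagonal of \eqref{fp} gives $\sum_{c,j}(S^\circ_{c,ij})^2q_j\to0$. So the $0+$ blocks tend to zero.

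If no index is labeled $+$, take $X_c=0$ and note that $E^\circ\to I$. Otherwise, \eqref{fp} shows that both sides contain such indices. From now on let $F$ consist of the $+$ columns of $F^\circ$, let $S_c=\sqrt\theta\,(S_c^\circ)_{++}$, and let $\beta$ and $\Phi$ refer to this smaller system. Write $Q_+=I-E_+$ for the $++$ block of $Q^\circ$, and define
\[
E=(I+\beta^{-1}\Phi(Q_+))^{-1},\qquad Q=I-E,\qquad D=\beta+\Phi(I).
\]
By \eqref{fp}, $E^{-1}=\theta E_+^{-1}+o(1)$. Hence
\begin{equation}\label{EE}
(1-o(1))E_+\preceq E\preceq(1+o(1))E_+ .
\end{equation}
By \eqref{bdd}, $\Phi(E_+)$ is bounded. Thus $\Phi(E)$ is bounded and $\Phi(Q)-\Phi(Q_+)=o(1)$. For some fixed $\tau>0$, we obtain
\begin{equation}\label{facts}
Q\succeq\tau I,\quad \tau D\preceq\beta E^{-1}\preceq D,\quad \Phi(Q)=\beta QE^{-1}+o(1),\quad D=\beta E^{-1}+\Phi(E)+o(1).
\end{equation}
In particular $S_cD^{-1/2}$, $S_cE^{1/2}$, $E^{1/2}D^{1/2}$ and $E^{-1/2}D^{-1/2}$ are bounded. The matrices $S_c$ themselves need not be.

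\medskip\noindent\textbf{II. A spectral gap.} Put $\breve B_c=D^{-1/2}S_cD^{-1/2}$ and $\Lambda=(I+E)/2$. By \eqref{facts},
\[
\beta\Lambda^{-1}+\Phi(\Lambda)=D-\tfrac12\beta Q^2E^{-1}(I+E)^{-1}+o(1)\preceq(1-\tau^3/4)D+o(1).
\]
By Lemma \ref{lem3}(iii), the noise part of $\mathcal Y_B$ has largest eigenvalue at most $1-\tau^3/4+o_P(1)$. The signal part depends on $W$ only through $F^{\circ T}W$, so it has rank at most $16r^2$. Therefore
\begin{equation}\label{gap}
\lambda_{16r^2+1}(\mathcal Y_B)\le1-\tau^3/4+o_P(1).
\end{equation}

\noindent\textbf{III. An approximate eigenvector.} With $F_w$ as in \eqref{rec}, define
\[
\Gamma_\emptyset=Q,\qquad\Gamma_{cw}=\Gamma_wS_c\beta^{-1}E,\qquad W_j=\sum_{|w|=j}F_w\Gamma_w,\qquad W_{-1}=0 .
\]
Each $W_j$ is block diagonal. From \eqref{rec} and $JWS_c=WS_c\beta$, we get the exact identity
\begin{equation}\label{three}
\sum_cH_cW_jS_c=W_{j+1}\beta E^{-1}+W_{j-1}\Phi(E).
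\end{equation}

Let $\mathcal G(X)=E\beta^{-1}\Phi(X)E$. For each nonempty word $w$, the matrix $\Gamma_wE^{-1/2}$ is bounded. Apply Lemma \ref{lem3}(ii) to $F^\circ$. For fixed $j,k\ge1$, it gives $F^{\circ T}W_jE^{-1/2}=o_P(1)$ and
\begin{equation}\label{gram}
E^{-1/2}W_j^TW_kE^{-1/2}=\delta_{jk}E^{-1/2}\mathcal G^j(Q^2)E^{-1/2}+o_P(1).
\end{equation}
By \eqref{facts}, $E^{-1/2}\mathcal G(Q)E^{-1/2}=Q+o(1)$. It follows that
\[
\mathcal G(Q)=Q-Q^2+o(1)\preceq(1-\tau/2)Q,\qquad \mathcal G^j(Q)\preceq2(1-\tau/2)^{j-1}E .
\]
Substitute $Q^2=Q-\mathcal G(Q)+o(1)$ in \eqref{gram}. The error lies between $\pm o(1)Q$, so its contributions are summable in $j$, and the main terms telescope. Let $l\to\infty$ slowly enough that \eqref{gram} can be summed over $j,k\le l+1$. Then $N=W_1+\dots+W_l$ satisfies
\begin{equation}\label{N}
E^{-1/2}N^TNE^{-1/2}=Q+o_P(1),\qquad F^{\circ T}NE^{-1/2}=o_P(1),
\end{equation}
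and both $W_lE^{-1/2}$ and $W_{l+1}E^{-1/2}$ are $o_P(1)$.

Sum \eqref{three} over $0\le j\le l$, and use $F\Phi(Q)=W_0\beta E^{-1}+o(1)$ together with \eqref{facts}. For $W=FQ+N$, this gives
\begin{equation}\label{null}
\Big(F\Phi(Q)+\sum_cH_cWS_c\Big)D^{-1/2}=WD^{1/2}+o_P(1).
\end{equation}
Now replace $N$ by $(I-F^\circ F^{\circ T})N$. This changes $WD^{1/2}$ by $o_P(1)$, so \eqref{N} and \eqref{null} persist. After the replacement, $F^{\circ T}N=0$ exactly. Since $\breve Y_c-H_c=\sqrt\theta F^\circ S_c^\circ F^{\circ T}$ and the $0+$ blocks tend to zero,
\[
\sum_c(\breve Y_c-H_c)WS_cD^{-1/2}=F\Phi(Q)D^{-1/2}+o(1).
\]
We conclude that
\begin{equation}\label{eig}
\mathcal Y_B(WD^{1/2})=WD^{1/2}+o_P(1).
\end{equation}

Both $\|Y_c\|$ and $\|WD^{1/2}\|$ are $O_P(\sqrt d)$. So \eqref{gap} and \eqref{eig} remain true when $B$ is rounded to the grid. Let $\widehat WD^{1/2}$ be the projection of $WD^{1/2}$ onto the span of the eigenvectors kept in Step 2. By \eqref{gap} and \eqref{eig},
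\begin{equation}\label{close}
(\widehat W-W)D^{1/2}=o_P(1).
\end{equation}
The columns of $\widehat W$ lie in the range of $P_B$.

\medskip\noindent\textbf{IV. The error.} By \eqref{close}, $\widehat WS_c\widehat W^T=WS_cW^T+o_P(1)$. Since $F^{\circ T}N=0$,
\begin{multline*}
\|WS_cW^T-\sqrt\theta\breve A_c\|_\F^2=\theta\|(S_c^\circ)_{00}\|_\F^2+o(1)\\
+\|S_c-QS_cQ\|_\F^2+2\|NS_cQ\|_\F^2+\|NS_cN^T\|_\F^2 .
\end{multline*}
By \eqref{N} and the boundedness of $S_cE^{1/2}$, we may replace $N^TN$ by $QE$ at a cost of $o_P(1)$. Work in an eigenbasis of $Q$, and use
\[
(1-xy)^2+x(1-x)y^2+y(1-y)x^2+xy(1-x)(1-y)=1-xy .
\]
The last three norms then add up to $2\Tr(ES_c^2)-\Tr(ES_cES_c)+o_P(1)$. Both traces are bounded. By \eqref{EE}, replacing $E$ by $E_+$ and $\theta$ by $1$ changes them by $o(1)$. The total error is therefore $2L_c(T(\Th))+o_P(1)$.

The upper right block of $\widehat WS_c\widehat W^T$ carries half of this error. It equals $\widehat U_BX_c\widehat V_B^T$ with $\|X_c\|=O_P(\sqrt d)$. Rounding $X_c$ to the grid proves \eqref{goodB}.

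Finally, pad $\widehat W$ with zero columns at the indices labeled $0$. Then
\[
F^{\circ T}(I-P_B)F^\circ\preceq(F^\circ-\widehat W)^T(F^\circ-\widehat W)=E^\circ+o_P(1),
\]
because $F-W=FE-N$ has Gram matrix $E^2+QE+o_P(1)=E+o_P(1)$. This proves \eqref{overlap}. \hfill$\square$

\medskip\noindent
\textbf{Proof of Theorem \ref{thm1}.} Fix $c$, and condition on the three batches. Let $\mathcal F$ be the set of candidates, so that $\log|\mathcal F|=O(\log d)$, and let $n_0=\lfloor\eta n\rfloor$. For $X\in\mathcal F$, put $e(X)=\|X-\Theta_c\|_\F^2/(d_1d_2)$. Let $\xi(X)$ be the validation sum of squares of $X$ minus that of $\Theta_c$. Integrating out the Gaussian noise and using the entry bound gives
\[
\log\E e^{x\xi(X)}\le n_0(x+Cx^2)e(X),\qquad|x|\le1 .
\]
For $x=\pm\eta$, the expected maximum over $\mathcal F$ of $x\xi(X)-n_0(x+Cx^2)e(X)$ is thus at most $\log|\mathcal F|$. Since $\widehat\Theta_c$ minimizes $\xi$,
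\[
m\,\E e(\widehat\Theta_c)\le(1+C\eta)\,m\min_{\mathcal F}e+\frac{C\log d}{\eta^2d}.
\]
The last term is $o(1)$.

Clipping does not increase the error. By Lemma \ref{lem5}, $m\min e\le\sigma_c^2L_c+o_P(1)$. Because of the truncation candidate, $m\min e\le C$ outside an event of probability $O(d^{-3})$. It is always at most $4\alpha^2m$. Also $L_c$ is bounded, by Lemma \ref{lem2}(i). Taking expectations finishes the proof. \hfill$\square$

\medskip\noindent
\textbf{Proof of Theorem \ref{thm2}.} With probability $1-O(d^{-3})$, all rows of $U$ and $V$ have squared norm $O(\log d/d)$. The coherence is then $O(\log d)$ and $\|\Th\|_\infty=O(\log d/\sqrt m)$, so $\Th\in\mathcal C$.

Keep $A_c=UT_cV^T$ normalized at sample size $n$. Let $\mathcal E_c(t)$ be its Bayes risk in squared Frobenius norm from $\lceil tn\rceil$ observations. This function is nonincreasing and at most $\|T_c\|_\F^2$. Apply Theorem \ref{thm1} at that sample size, noting that the loss is $O(m)$ when $\Th\notin\mathcal C$. We get
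\begin{equation}\label{up}
\limsup_{d\to\infty}\mathcal E_c(t)\le\ell_c(t),\qquad t>0 .
\end{equation}
Write $\mathcal E=\sum_c\mathcal E_c$ and $\ell=\sum_c\ell_c$. Let $\mathcal I(t)$ be the mutual information between $(U,V)$ and $\lceil tn\rceil$ observations.

\medskip\noindent\textbf{I. Upper bound on the information.} Given $k$ observations, compare the law of the next value with the Gaussian of covariance $\Sigma$ centered at its posterior mean. The information in that observation is at most the expected Kullback--Leibler divergence, which equals $\mathcal E(k/n)/(2m)$. The chain rule gives
\[
\mathcal I(t)\le\frac d2\int_0^t\mathcal E(u)\,du+O(1).
\]

\noindent\textbf{II. Lower bound on the information.} Let $P$ be a fixed projection of bounded rank $k\ge1$. Then $\det(U^T(I-P)U)$ has Wilks' distribution, that of a product of independent $\mathrm{Beta}((d_1-k-i+1)/2,\,k/2)$ variables for $i=1,\dots,a$. Its moment of order $-(d_1-k-a)/2$ is therefore at most $d^C$. The same holds for $V$.

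Fix $t$ and $\delta>0$. Consider the event that \eqref{overlap} holds with $E_t$ for some $B$, when the estimator is run on $\lceil tn\rceil$ observations. By Lemma \ref{lem5}, its probability tends to one. If $(U,V)$ were independent of the data, Markov's inequality and a union bound over $B$ would bound its probability by
\[
d^C\exp\Big(\frac d2\Tr\big(\beta\log(E_t+\delta I)\big)\Big).
\]
Apply the data processing inequality to this event, and then let $\delta\downarrow0$. We obtain
\[
\liminf_{d\to\infty}\ 2\mathcal I(t)/d\ge-\Tr(\beta\log E_t).
\]

\noindent\textbf{III. Comparison.} Parts I and II and Lemma \ref{lem2}(ii) give $\liminf\int_0^t\mathcal E\ge\int_0^t\ell-\gamma(t)$. Fix $h>0$ and $t>1+h$. Apply \eqref{up} and the reverse Fatou lemma on $[0,t]\setminus[1,1+h]$. By monotonicity,
\[
h\liminf\mathcal E(1)\ge\liminf\int_1^{1+h}\mathcal E\ge h\,\ell(1+h)-\gamma(t).
\]
Let $t\to\infty$ and then $h\downarrow0$. This gives $\liminf\mathcal E(1)\ge\ell(1)$. Together with \eqref{up}, it forces $\mathcal E_c(1)\to L_c(T)$ for every $c$. The Bayes MSE equals $m^{-1}\sum_c\sigma_c^2\mathcal E_c(1)$, and the result follows. \hfill$\square$

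\subsection{Minimax Risk and Noise Correction}

\textbf{Proof of Theorem \ref{thm3}.} The upper bound follows from Theorem \ref{thm1} and Lemma \ref{lem2}(i). For the lower bound, we may assume that the entries of the estimator are bounded by $\alpha$. Under the prior of Theorem \ref{thm2}, the event $\Th\notin\mathcal C$ then contributes $O(d^{-3})=o(d/n)$ to the risk. So the minimax risk is at least $(R(T)-o(1))\,d/n$ for every fixed core $T$. Take the supremum over $T$ and use Lemma \ref{lem2}(i). \hfill$\square$

\medskip\noindent
\textbf{Proof of Proposition \ref{prop1}.} Put $\bm\Xi=\bm Y-\Th$, $\zeta=d/\sqrt m$, $P_U=UU^T$ and $P_V=VV^T$. By Lemma \ref{lem3}(i), we may work on the event $\|\bm\Xi\|\le C\zeta$. Then $s_i=s+O(\zeta)$ for $i\le r$, and $s_i=O(\zeta)$ for $i>r$. From $\bm u_i=\bm Y\bm v_i/s_i$ and its counterpart for $\bm v_i$, the projections onto the top $r$ singular vectors are within $O(\zeta/s)=o(1)$ of $P_U$ and $P_V$.

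Let $\bm G=\sum_i(s_i-f_i)\bm u_i\bm v_i^*$ and $g=\sum_{i\le r}(s_i-f_i)$. It follows that
\begin{gather*}
\|(I-P_U)\bm GP_V\|_\F+\|P_U\bm G(I-P_V)\|_\F=o(g+\zeta),\\
\mathrm{Re}\Tr(\Th^*\bm G)/s=(1+o(1))g+o(\zeta).
\end{gather*}
The error $\widehat\Th-\Th$ is the pure part of $\bm\Xi-\bm G$. Testing it against the pure matrix $\Th/s$ shows that its norm is at least $g/(2\sqrt r)-C\zeta$. This proves the claim when $g/\zeta$ exceeds a sufficiently large constant. Otherwise, the two off-diagonal blocks of the error give
\[
m\MSE(\widehat\Th)\ge\sum_c\sigma_c^2\big(\|(I-P_U)Z_cV\|_\F^2+\|(I-P_V)Z_c^TU\|_\F^2\big)-o(1).
\]
By Lemma \ref{lem3}(ii), the right side equals $r(\beta_1+\beta_2)\Tr\Sigma-o_P(1)$, and $\beta_1+\beta_2=1$. \hfill$\square$

\end{document}
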